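\documentclass[12pt]{article}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\hat}{\widehat}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf Divide-and-conquer empirical likelihood to every order, without Cram\'er's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divide-and-conquer empirical likelihood splits $n$ observations into $K$ blocks of size $m$ and applies empirical likelihood to the block estimates. Ma, Wang and Zhou proved that the resulting statistic has a chi-squared limit. For smooth estimators and data with finite moments, we strengthen this limit to an asymptotic expansion of every order, valid whenever $K\to\infty$ and $K=o(m)$. Cram\'er's condition is not needed, so the data may be binary. The expansion gives the leading coverage error of the original method, which is at best of order $n^{-1/3}$ for an estimator with first-order bias. It also gives a calibration with error $O(n^{-A})$ for any prescribed $A$. For binary data, no such expansion holds for full-sample empirical likelihood or for the batch means statistic.
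\end{abstract}

\begin{quote}
\noindent{\sl Keywords}: Bartlett correction; divide-and-conquer; Edgeworth expansion; empirical likelihood; lattice distribution.

\noindent{\sl MSC2020 subject classifications}: Primary 62G20; secondary 62E20, 62G15.
\end{quote}

\section{Introduction}

When a data set is very large, assessing an estimator can cost much more than computing it, because resampling methods refit the model many times. Ma, Wang and Zhou (2020) avoided refitting by joining divide-and-conquer (DAC) with the empirical likelihood (EL) of Owen (1990). They compute one estimate on each of $K$ blocks of size $m$, and apply EL for a mean to these $K$ values. Their main theorem says that the log likelihood ratio has a chi-squared limit. However, it gives no rate, and so it does not tell us how accurate the test is or how to choose $K$. Other versions of EL for massive data include split sample EL (Jaeger and Lazar, 2020), distributed EL (arXiv:2401.12827) and grouped EL (arXiv:2512.08182). To our knowledge, their calibration also rests on first-order limits.

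More is known for EL on a full sample of size $n$. DiCiccio, Hall and Romano (1991) showed that its coverage error is $O(n^{-1})$, and that a Bartlett correction lowers it to $O(n^{-2})$. Kitamura (1997) obtained a Bartlett correction for blockwise EL with dependent data. He and Lam (2021) expanded the coverage of batching $t$-intervals with a fixed number of batches. All these results use conditions of Cram\'er type, which exclude discrete data. The obstacle is real, since for binary data the full-sample EL statistic has atoms of order $n^{-1/2}$. Decrouez and Hall (2014) found that splitting a lattice sample into two unequal parts reduces the resulting oscillation of coverage. For quadratic forms of sums in dimension at least nine, Bentkus and G\"otze (1997) proved the rate $O(n^{-1})$ without Cram\'er's condition.

We show here that the statistic of Ma, Wang and Zhou, with no modification, has an expansion of every order without Cram\'er's condition, in every fixed dimension. Three consequences follow. First, the original test has error of exact order $K^{-1}+K/m$ when the estimator has a first-order bias. Second, a simple change of the block estimator and of the critical value gives error $O(n^{-1})$. Third, a critical value computed from bias-corrected block estimates alone gives error $O(n^{-A})$ for any prescribed $A$. The last two statements need $K\ge n^\epsilon$ for some $\epsilon>0$.

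The expansion holds because no derivative of the logarithm vanishes. Through the $j$th derivative, any $j$ observations in the same block interact, and this interaction smooths the law of the statistic at scale $n^{-j/2}$. We extract it by repeated differencing, a device of Weyl that G\"otze (1979) applied to quadratic statistics. We also use non-stationary phase (H\"ormander, 1983, Chapters 7--8) and the classical recursive inversion of Edgeworth expansions (Hall, 1983; Abramovitch and Singh, 1985).

The higher-order results ask for more smoothness and more moments than the original theorem. For estimators that have only a first-order representation, we remove three of the original conditions and, under moment bounds, give a rate.

Section \ref{sec2} states the results. Section \ref{sec3} checks the assumptions for common estimators. Section \ref{sec4} uses binary data to show that both the blocks and the logarithm are needed. The Appendix contains the proofs.

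\section{Methodology}\label{sec2}

Let $X_1,\dots,X_n$ be independent with common distribution $F$, and let $\theta=\theta(F)\in\R^p$ with $p$ fixed. Split the sample at random into $K$ blocks of size $m$, so that $n=Km$. Let $\hat\theta_{km}$ be the estimate from the $k$th block $X_{k1},\dots,X_{km}$, and put $Y_k=\sqrt m(\hat\theta_{km}-\theta)$. The statistic is
\begin{align}
\ell_n&=-2\log\max\Big\{\prod_{k=1}^K K\omega_k:\ \omega_k\ge0,\ \sum_k\omega_k=1,\ \sum_k\omega_kY_k=0\Big\}\notag\\
&=2\sup_{\lambda\in\R^p}\sum_{k=1}^K\log(1+\lambda^\top Y_k).\label{dual}
\end{align}
The second line is the usual dual form, with $\log t=-\infty$ for $t\le0$. The statistic is unchanged by a nonsingular linear map of the $Y_k$.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_q$ for the $L^q$ norm. The distribution function, density and upper $\alpha$ point of $\chi^2_p$ are $F_p$, $f_p$ and $x_\alpha$. Throughout, $\mathcal I=[x_1,x_2]$ is an arbitrary compact interval in $(0,\infty)$.

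We begin with what a first-order representation gives.

\begin{assumption}\label{as1}
$Y_k=m^{-1/2}\sum_{i=1}^m\eta(X_{ki})+R_{km}$, where $\eta(X_1)$ has mean zero and nonsingular covariance matrix $\Sigma$, and $R_{1m}=o_p(1)$.
\end{assumption}

\begin{theorem}\label{th1}
Let Assumption \ref{as1} hold and $K,m\to\infty$.
\begin{enumerate}
\item[(a)] If $K^{-1/2}\sum_kR_{km}=o_p(1)$, then $\ell_n\stackrel{d}{\longrightarrow}\chi^2_p$.
\item[(b)] Let $0<\beta\le1/2$. If $\|\eta(X_1)\|_q<\infty$ and $\|R_{1m}\|_q=O(m^{-\beta})$ for every $q$, and $K=o(m^{2\beta})$, then
$$\sup_{x\in\mathcal I}|\P(\ell_n\le x)-F_p(x)|=O(K^{-1}+Km^{-2\beta}).$$
\end{enumerate}
\end{theorem}

Part (a) is elementary. It is Theorem 2 of Ma, Wang and Zhou (2020) without their conditions $\E|\eta|^4<\infty$, $\max_k|R_{km}|=o_p(m^{-\beta})$ and $K=O(m^{4\beta})$. To go further, we continue the representation to higher order.

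\begin{assumption}\label{as2}
For every $L$ there is an integer $d$ such that, for a block $X_1,\dots,X_m$, we have $Y_1=Y^\circ+R_m^\circ$ with
\begin{equation}\label{rep}
Y^\circ=\frac{b_m}{\sqrt m}+\frac1{\sqrt m}\sum_{i=1}^m\eta_m(X_i)+\sum_{2\le|I|\le d}m^{1/2-|I|}h_{I,m}(X_I).
\end{equation}
Here $I\subset\{1,\dots,m\}$, $X_I=(X_i)_{i\in I}$, and the following hold.
\begin{enumerate}
\item[A2.1] $b_m$ is a polynomial in $1/m$ with constant term $b$. Also $\E\eta_m(X_1)=0$ and $\eta_m\to\eta$ in $L^2(F)$, where $\eta(X_1)$ has nonsingular covariance matrix $\Sigma$. Neither $b$ nor $\Sigma$ depends on $L$.
\item[A2.2] Each $h_{I,m}$ integrates to zero under $F$ in each argument. For every $q$, the $L^q$ norms of $\eta_m$ and $h_{I,m}$ are bounded uniformly in $I$ and $m$.
\item[A2.3] $\P(|R_m^\circ|>m^{-L})=O(m^{-L})$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as3}
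$K\to\infty$, and one of the following holds.
\begin{enumerate}
\item[A3.1] $K=o(m)$.
\item[A3.2] The estimator is the sample mean, $Y^\circ=Y_1$, and $m/\log K\to\infty$.
\end{enumerate}
\end{assumption}

Assumption \ref{as2} places no continuity requirement on $F$, and the estimator itself need not have moments. It covers U-statistics, smooth functions of means and smooth convex M-estimators; see Section \ref{sec3}. The bias of the blocks shifts $K^{-1/2}\sum_kY_k$ by about $\sqrt{K/m}\,b$, so A3.1 is the natural range for a chi-squared limit.

Define
$$M=\E Y^\circ Y^{\circ\top},\qquad U=M^{-1/2}Y^\circ,\qquad \delta=\sqrt K\,\E U,\qquad \nu_j=\E U^{\otimes j},$$
and let $\nu=(\nu_3,\nu_4,\dots)$. These quantities depend on $n$, and $\delta=\sqrt{K/m}\,M^{-1/2}b_m$. Our main result is the following.

\begin{theorem}\label{th2}
Fix $p$, $\mathcal I$ and $N\ge1$. There are functions $Q_0,\dots,Q_N$, depending neither on $F$ nor on the estimator, such that under Assumptions \ref{as2}--\ref{as3}, with $L=N+2$,
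$$\sup_{x\in\mathcal I}\Big|\P(\ell_n\le x)-\sum_{j=0}^NK^{-j/2}Q_j(x,\delta,\nu)\Big|=O(K^{-(N+1)/2}).$$
Here $Q_0$ is the distribution function of $\chi^2_p$ with noncentrality $|\delta|^2$. Each $Q_j$ is a polynomial in $\nu_3,\dots,\nu_{j+2}$ with coefficients smooth in $(x,\delta)$, and $Q_j(x,0,\nu)=0$ for odd $j$.
\end{theorem}

If $K\ge n^\epsilon$, the remainder can be made smaller than any given power of $n^{-1}$. This is far below the scale $n^{-1/2}$ at which lattice effects usually appear.

To make the first terms explicit, we recall a classical result. Call a law on $\R^p$ \emph{regular} if it has mean zero, identity covariance, all moments and a positive continuous density. If the $Y_k$ are drawn from a fixed regular law with moments $\nu$, then
\begin{equation}\label{bart}
\P(\ell_n\le x)=F_p(x)-\frac{a(\nu)}{K}xf_p(x)+o(K^{-1}),\qquad
a(\nu)=\frac1p\Big(\frac12\sum_{i,k}\nu_4^{iikk}-\frac13|\nu_3|^2\Big).
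\end{equation}
See DiCiccio, Hall and Romano (1991), and Liu and Chen (2010) for this form of the Bartlett factor $a$. For the normal law, $a=(p+2)/2$. Let $G_K$ be the distribution function of \eqref{dual} when the $Y_k$ are independent standard normal vectors. It depends only on $(p,K)$. Tsao (2004) proposed its use for calibrating ordinary EL.

\begin{theorem}\label{th3}
Under Assumptions \ref{as2}--\ref{as3}, the following hold uniformly in $x\in\mathcal I$, for every $A>0$.
\begin{enumerate}
\item[(a)] If $K=o(m)$, then
$$\P(\ell_n\le x)=F_p(x)-xf_p(x)\Big\{\frac{p+2}{2K}+\frac{K}{pm}\,b^\top\Sigma^{-1}b\Big\}+o\Big(\frac1K+\frac Km\Big).$$
\item[(b)] If $b=0$, then $\P(\ell_n\le x)=G_K(x)+O(n^{-1}+K^{-A})$.
\item[(c)] For the sample mean, let $a_F$ be the Bartlett factor of $\Sigma^{-1/2}(X_1-\theta)$. Then
$$\P(\ell_n\le x)=G_K(x)-\frac{xf_p(x)}{n}\Big(a_F-\frac{p+2}2\Big)+O\Big(\frac1{nK}+K^{-A}\Big).$$
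\end{enumerate}
\end{theorem}

\begin{remark}
Both terms in (a) lower the coverage, so they cannot cancel. If $b\ne0$, their sum is smallest at
$$K\sim\big\{p(p+2)\,n/(4b^\top\Sigma^{-1}b)\big\}^{1/3},$$
where it has order $n^{-1/3}$. Part (c) shows that the rate $n^{-1}$ in (b) cannot be improved in general.
\end{remark}

We now remove both sources of error. For the bias we use the extrapolation of Quenouille (1949) and Schucany, Gray and Owen (1971). Let $r\ge2$ and let $2^{r-1}$ divide $m$. Cut block $k$ into $2^l$ equal parts, and let $\bar\theta_k^{(l)}$ be the average of the estimates from these parts. Put
\begin{equation}\label{extra}
\hat\theta^{[r]}_{km}=\sum_{l=0}^{r-1}w_l\bar\theta_k^{(l)},\qquad\text{where}\quad \sum_lw_l=1,\quad \sum_lw_l2^{lj}=0\quad(1\le j<r).
\end{equation}
For example, $\hat\theta^{[2]}_{km}=2\hat\theta_{km}-\bar\theta_k^{(1)}$. For the critical value we use the standardized sample moments
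$$\hat\nu_j=\frac1K\sum_{k}\{\hat S^{-1/2}(Y_k-\bar Y)\}^{\otimes j},\qquad \hat S=\frac1K\sum_k(Y_k-\bar Y)(Y_k-\bar Y)^\top,$$
where $\bar Y=K^{-1}\sum_kY_k$, and $\hat\nu=0$ if $\hat S$ is singular. They do not depend on $\theta$.

\begin{theorem}\label{th4}
There are polynomials $c_1,c_2,\dots$, depending only on $p$ and $\alpha\in(0,1)$, with $c_1(\nu)=x_\alpha a(\nu)$, for which the following holds. Let Assumption \ref{as2} hold, $K\to\infty$, $K=o(m)$ and $r\ge2$. Then $\hat\theta^{[r]}_{km}$ satisfies Assumption \ref{as2} with $b=0$. If $\ell_n$ and $\hat\nu$ are computed from the $\hat\theta^{[r]}_{km}$, then
$$\P\Big(\ell_n\le x_\alpha+\sum_{l=1}^{r-1}K^{-l}c_l(\hat\nu)\Big)=1-\alpha+O(K^{-r}).$$
In particular, if $K\ge n^\epsilon$ and $r\ge A/\epsilon$, the coverage error is $O(n^{-A})$.
\end{theorem}

The $c_l$ are defined by the recursion \eqref{recur}. We do not give closed forms for $l\ge2$. Table \ref{tab1} compares the three calibrations. In all of them each block reports one vector in $\R^p$.

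\begin{table}[htbp]
\centering
\caption{Coverage errors when $n^\epsilon\le K=o(m)$.}\label{tab1}
\begin{tabular}{lccc}
\toprule
Critical value & Block estimate & Fits using each observation & Error\\
\midrule
$\chi^2_p$ quantile & $\hat\theta_{km}$ & $1$ & $O(K^{-1}+K/m)$\\
$G_K$ quantile & $\hat\theta^{[2]}_{km}$ & $2$ & $O(n^{-1})$\\
Theorem \ref{th4} & $\hat\theta^{[r]}_{km}$ & $r$ & $O(K^{-r})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}\label{sec3}

We verify Assumption \ref{as2} in three cases. In each we assume that the asymptotic covariance $\Sigma$ is nonsingular.

\begin{example}[U-statistics]
Suppose that the kernel has all moments. The Hoeffding decomposition is then of the form \eqref{rep}, with $b_m=0$ and $R_m^\circ=0$.
\end{example}

\begin{example}[Smooth functions of means]\label{ex2}
Let $\hat\theta_{1m}=H(\bar\xi)$, where $\bar\xi$ is the block mean of a centred vector $\xi(X_i)$ with all moments. Let $H$ be infinitely differentiable near $0$, with $H(0)=\theta$. The sample correlation coefficient is of this form.

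We have $\P(|\bar\xi|>m^{-1/3})=O(m^{-L})$ for every $L$. So a Taylor polynomial of $H$ of high degree leaves a remainder satisfying A2.3. A monomial of degree $j\ge1$ in $\bar\xi$ is $m^{-j}$ times a sum over $j$-tuples of indices. A tuple contributes to the Hoeffding component indexed by $I$ only if it contains every index of $I$, and each of its other indices appears at least twice. There are $O(m^{\lfloor(j-|I|)/2\rfloor})$ such tuples. Hence the component has $L^q$ norm $O(m^{-|I|})$, and $O(m^{-|I|-1})$ if $j>|I|$. The mean of the monomial is a polynomial in $1/m$ with no constant term. This gives A2.1 and A2.2, with $b=\frac12\E\,\nabla^2H(0)[\xi,\xi]$.
\end{example}

\begin{example}[M-estimators]
Let $\hat\theta_{1m}$ minimize $\sum_i\rho(X_i,t)$, where $\rho$ is convex and infinitely differentiable in $t$. Suppose that $\E\nabla\rho(X_1,\theta)=0$ and that $\E\nabla^2\rho(X_1,\theta)$ is positive definite. Suppose also that near $\theta$ each derivative of $\rho$ is bounded by a function of $X_1$ with all moments.

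As in Bhattacharya and Ghosh (1978), replace the mean gradient by its Taylor polynomial of degree $d$ at $\theta$. By the implicit function theorem, this polynomial has a root $H(\bar\xi)$, where $H$ is smooth and $\xi$ collects the centred derivatives of $\rho$ at $\theta$. Outside an event of probability $O(m^{-L})$, the true mean gradient at $H(\bar\xi)$ is $O(m^{-(d+1)/3})$, and the mean Hessian is uniformly positive definite near $\theta$. By convexity, $\hat\theta_{1m}=H(\bar\xi)+O(m^{-(d+1)/3})$ there. So Example \ref{ex2} applies. This covers linear and logistic regression when the variables have all moments, even if all of them are categorical.
\end{example}

\section{Binary data}\label{sec4}

Let $\P(X_1=1)=\P(X_1=-1)=1/2$, and estimate $\theta=0$ by the sample mean. For even $n$, $\P(\ell_n=0)$ has order $n^{-1/2}$. So the interval $\mathcal I$ in Theorem \ref{th2} has to exclude $0$. For comparison with $\ell_n$, consider its quadratic approximation
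$$\ell_n^{\rm quad}=\Big(\sum_kY_k\Big)^2\Big/\sum_kY_k^2,$$
with $0/0=0$. It is a monotone function of the squared batch means $t$-statistic.

\begin{theorem}\label{th5}
In this model, let $K\to\infty$.
\begin{enumerate}
\item[(a)] The bound $\sup_{x\in\mathcal I}|\P(\ell_n\le x)-F_1(x)|=O(K^{-1})$ holds for every $\mathcal I$ if and only if $m/\log K\to\infty$.
\item[(b)] For every $A$, $\P\{1<\ell_n^{\rm quad}<1+1/(2n)\}=O(K^{-A})$.
\end{enumerate}
\end{theorem}

By (a), the block length in A3.2 is sharp. In particular, Theorem \ref{th2} fails for full-sample EL, which is the case $m=1$. An expansion of the form in Theorem \ref{th2} assigns mass of order $n^{-1}$ to the interval in (b). So for $K\ge n^\epsilon$, the quadratic statistic has no such expansion with remainder $o(n^{-1})$.

\begin{remark}
A symmetric function of binary data depends only on their sum, and so has atoms of order $n^{-1/2}$. There is no conflict with Theorem \ref{th2}, because $\ell_n$ depends on the random split as well. That split is part of the original method, and we add no other randomization.
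\end{remark}

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write $\imath=\sqrt{-1}$ and $I_p$ for the identity matrix.

\medskip
\noindent{\bf Proof of Theorem \ref{th1}(a).}
We first show that $K^{-1}\sum_k|R_{km}|^2=o_p(1)$. Let $R_k$ be one coordinate of $R_{km}$, and let $(R_k')$ be an independent copy of $(R_k)$. With independent random signs $e_k$, symmetry gives $K^{-1/2}\sum_ke_k(R_k-R_k')=o_p(1)$. The Paley--Zygmund inequality, applied to the signs, then gives $K^{-1}\sum_k(R_k-R_k')^2=o_p(1)$.

Fix $\epsilon>0$. Eventually $\P(|R_k'|>\epsilon)\le1/4$. By Markov's inequality, with probability at least $1/2$ given $(R_k)$,
$$\sum_kR_k^2\le2\sum_kR_k^21\{|R_k'|\le\epsilon\}\le4\sum_k(R_k-R_k')^2+4K\epsilon^2.$$
This proves the claim.

The variables $|Y_k-R_{km}|^2$ are uniformly integrable, by the central limit theorem and convergence of their means. Hence $Z_k=(K\Sigma)^{-1/2}Y_k$ satisfy $\max_k|Z_k|=o_p(1)$ and $\sum_kZ_kZ_k^\top=I_p+o_p(1)$. Also $u=\sum_kZ_k$ converges in law to $N(0,I_p)$. Therefore
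$$2\sum_k\log(1+\lambda^\top Z_k)=2\lambda^\top u-|\lambda|^2+o_p(1)$$
uniformly on bounded sets of $\lambda$. By concavity, $\ell_n=|u|^2+o_p(1)$. \qed

\medskip
Theorem \ref{th2} rests on four lemmas. We prove Theorem \ref{th1}(b) after them. We use the following inequality for any family of kernels as in A2.2 and any $q\ge2$:
\begin{equation}\label{burk}
\Big\|\sum_Ih_I(X_I)\Big\|_q^2\le C_{q,d}\sum_I\|h_I(X_I)\|_q^2.
\end{equation}
To obtain it, group the terms by their largest index, apply the Burkholder and Minkowski inequalities, and repeat with the next largest index.

Let $\nu^0$ denote the moments of $N(0,I_p)$.

\begin{lemma}\label{lem1}
Under Assumption \ref{as2}, $M\to\Sigma$ and every moment of $U$ is bounded. Moreover, $\nu_j=O(m^{-1/2})$ for odd $j$, and $\nu_j=\nu_j^0+O(m^{-1})$ for even $j$.
\end{lemma}

\begin{proof}
Let $W$ be the linear term in \eqref{rep}, and let $W'$ be the sum of the constant term and the terms with $|I|=2$. By \eqref{burk}, the $L^q$ norms of $W$, $W'$ and $Y^\circ-W-W'$ are $O(1)$, $O(m^{-1/2})$ and $O(m^{-1})$. Odd moments of $W$ are $O(m^{-1/2})$. Its even moments are within $O(m^{-1})$ of those of the normal law with the same covariance. This settles odd $j$.

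For even $j$, we claim that $\E(W^{\otimes(j-1)}\otimes W')=O(m^{-1})$. For the constant part of $W'$, this follows from the bound on odd moments. The other part is $m^{-(j+2)/2}$ times a sum over $j+1$ indices. A term vanishes unless each index appears at least twice, which leaves $O(m^{j/2})$ bounded terms. This proves the claim. Hence $\E Y^{\circ\otimes j}=\E W^{\otimes j}+O(m^{-1})$. The case $j=2$ gives $M=\E WW^\top+O(m^{-1})$, and the lemma follows.
\end{proof}

Let $U_k$ be the copy of $U$ from block $k$, and put $Z_k=K^{-1/2}U_k$. For a fixed integer $D\ge3$, define the power sums
$$V=(V_1,\dots,V_D),\qquad V_j=\sum_{k=1}^KZ_k^{\otimes j}.$$
They lie in the Euclidean space $\mathbb V$ of $D$-tuples of symmetric tensors. For $s\in\mathbb V$, put
$$P_s(z)=\sum_{j=1}^D\langle s_j,z^{\otimes j}\rangle,\qquad \varphi(s)=\E e^{\imath\langle s,V\rangle}=\big(\E e^{\imath P_s(Z_1)}\big)^K.$$
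For lattice data, $|\varphi|$ returns to $1$ at some large frequencies. The next lemma controls it in certain directions, and these turn out to be the only ones that matter for EL.

\begin{lemma}\label{lem2}
Let Assumptions \ref{as2}--\ref{as3} hold and fix $c_*>0$. There are $c_0,c>0$ such that, for all large $n$ and $1\le j\le D$,
$$|\varphi(s)|\le\exp\{-c\min(K,\,|s|^2K^{1-j})\}\quad\text{whenever}\quad |s_j|\ge c_*|s|,\ \ |s|\le c_0n^{j/2}.$$
\end{lemma}

\begin{proof}
We work in one block and write $Z=Z_1$. Take disjoint sets $A_1,\dots,A_j\subset\{1,\dots,m\}$ of common size $g$, where $1\le g\le m/j$. Put
$$\gamma=(g/n)^{1/2}\le K^{-1/2},\qquad \tau=|s|\gamma^j.$$
For $S\subset\{1,\dots,j\}$, let $Z^S$ be $Z$ with $X_i$ replaced by an independent copy $X_i'$ for all $i\in\bigcup_{a\in S}A_a$. Define
$$\Delta_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}Z^{S'},\qquad\text{so that}\qquad Z^S=\sum_{S'\subset S}\Delta_{S'}.$$
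The estimates below are uniform in $g$ and $s$.

First, $\|\Delta_\emptyset\|_q=O(K^{-1/2})$. Next, the term indexed by $I$ in \eqref{rep} contributes to $\Delta_S$ only if $I$ meets $A_a$ for every $a\in S$. There are at most $g^{|S|}m^{i-|S|}$ such sets of size $i$. So for $|S|\ge2$, \eqref{burk} gives
$$\|\Delta_S\|_q\le CK^{-1/2}m^{1/2-|S|}g^{|S|/2}=C\gamma^{|S|}(K/m)^{(|S|-1)/2}.$$
Under A3.1 this is $o(\gamma^{|S|})$. Under A3.2, $\Delta_S=0$ for $|S|\ge2$. The same count gives
\begin{equation}\label{single}
\|\Delta_{\{a\}}-\gamma\xi_a\|_q=o(\gamma),\qquad \xi_a=(gM)^{-1/2}\sum_{i\in A_a}\{\eta_m(X_i')-\eta_m(X_i)\}.
\end{equation}
The $\xi_a$ are independent and centred, have bounded moments, and have covariance $2I_p+o(1)$.

By inclusion and exclusion,
$$\Xi:=\sum_{S}(-1)^{j-|S|}P_s(Z^S)=\sum_{l=1}^D\ \sum_{S_1\cup\dots\cup S_l=\{1,\dots,j\}}\langle s_l,\Delta_{S_1}\otimes\dots\otimes\Delta_{S_l}\rangle.$$
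Suppose that $S_1,\dots,S_l$ are not the $j$ singletons in some order. Then one of them is empty, or one has at least two elements, or a singleton is repeated. In each case the term is $o(\tau)$ in $L^4$, by H\"older's inequality. Thus
$$\big\|\Xi-j!\,\gamma^j\langle s_j,\xi_1\otimes\dots\otimes\xi_j\rangle\big\|_4=o(\tau).$$
For large $n$, independence gives $\E\langle s_j,\xi_1\otimes\dots\otimes\xi_j\rangle^2\ge|s_j|^2\ge c_*^2|s|^2$. Hence $\E\Xi^2\ge c\tau^2$ and $\E\Xi^4\le C\tau^4$. Since $1-\cos t\ge t^2/2-t^4/24$, there is $c_0>0$ such that
$$\E(1-\cos\Xi)\ge c\tau^2\qquad\text{if }\tau\le c_0.$$

Write $\E e^{\imath P_s(Z)}=\mu e^{\imath\omega}$ with $\mu\ge0$. Each $Z^S$ has the law of $Z$, so $\|e^{\imath(P_s(Z^S)-\omega)}-1\|_2^2=2(1-\mu)$. The variable $e^{\imath\Xi}$ is the product of these $2^j$ variables of modulus one, half of them conjugated. By the triangle inequality,
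$$2\E(1-\cos\Xi)=\|e^{\imath\Xi}-1\|_2^2\le4^j\cdot2(1-\mu).$$
Hence $|\varphi(s)|=\mu^K\le\exp(-cK\tau^2)$ if $\tau\le c_0$.

Finally, let $g$ be the largest integer at most $m/j$ with $\tau\le c_0$. It exists because $|s|\le c_0n^{j/2}$. Either $\tau\ge2^{-j/2}c_0$, or $g=\lfloor m/j\rfloor$ and $\tau\ge c|s|K^{-j/2}$. This gives the stated bound.
\end{proof}

Give each entry of $\nu_j$ the weight $j-2$. Let $\mathcal P_j$ be the set of polynomials in $\nu$ whose monomials all have weight in $\{j,j-2,j-4,\dots\}$.

\begin{lemma}\label{lem3}
Suppose that $\E UU^\top=I_p$, $|\delta|\le1$ and every moment of $U$ is bounded. Put $\Lambda_0(s)=\imath s_1^\top\delta+\imath\langle s_2,I_p\rangle-|s_1|^2/2$. There are universal polynomials $\Pi_j(s,\delta,\nu)$, which lie in $\mathcal P_j$ as functions of $\nu$, with $\Pi_0=1$, such that for $|s|\le K^{1/8}$,
$$\varphi(s)=e^{\Lambda_0(s)}\Big\{\sum_{j=0}^NK^{-j/2}\Pi_j+O\big(K^{-(N+1)/2}(1+|s|)^{3N+3}\big)\Big\}.$$
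\end{lemma}

\begin{proof}
Let $\varepsilon=K^{-1/2}$ and $\vartheta=\varepsilon(1+|s|)^3$, so that $\vartheta=O(K^{-1/8})$. Put $\Lambda=K(\E e^{\imath P_s(\varepsilon U)}-1)$. Taylor's formula for $t\mapsto e^{\imath P_s(tU)}$ on $[0,\varepsilon]$ gives
$$\Lambda=\Lambda_0+\sum_{j=3}^{N+2}\varepsilon^{j-2}\langle\pi_j(s),\nu_j\rangle+O\big(\varepsilon^{N+1}(1+|s|)^{N+3}\big),$$
where $\pi_j$ is a polynomial of degree at most $j$. The $j$th term is $O(\vartheta^{j-2})$ and the remainder is $O(\vartheta^{N+1})$. In particular $|\Lambda|\le C(1+|s|)^2$. Now
$$\varphi=(1+\Lambda/K)^K=e^{\Lambda_0}\exp\Big\{\Lambda-\Lambda_0+\sum_{l\ge1}\frac{(-1)^l}{l+1}\varepsilon^{2l}\Lambda^{l+1}\Big\},$$
and the $l$th term of the series is at most $(C\vartheta)^{2l}$ in modulus. Expand the last exponential and keep the powers of $\varepsilon$ up to $N$. The error is $O(\vartheta^{N+1})$. Since $\varepsilon$ and $\nu$ enter only through $\varepsilon^{j-2}\nu_j$ and $\varepsilon^2$, the coefficient of $\varepsilon^j$ lies in $\mathcal P_j$.
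\end{proof}

With Theorem \ref{th4} in view, we expand the more general statistic
\begin{equation}\label{T}
T=\ell_n-\sum_{l=1}^{r-1}K^{-l}c_l(\hat\nu).
\end{equation}
Here $r\ge1$, and each $c_l\in\mathcal P_{2l}$ is invariant under orthogonal maps of $\R^p$. Then $T$ is unchanged by nonsingular linear maps of the $Y_k$. We consider three settings, each with $K\to\infty$.
\begin{enumerate}
\item[(i)] Assumption \ref{as2} and A3.1 hold, and $L=N+2$.
\item[(ii)] Assumption \ref{as2} and A3.2 hold, and $T=\ell_n$.
\item[(iii)] The $Y_k=U_k$ are drawn from a fixed regular law.
\end{enumerate}

\begin{lemma}\label{lem4}
Fix $N$, $\mathcal I$ and the $c_l$. There are functions $Q_j^T(x,\delta,\nu)$, the same in all three settings, such that uniformly in $x\in\mathcal I$,
\begin{equation}\label{exp}
\P(T\le x)=\sum_{j=0}^NK^{-j/2}Q_j^T(x,\delta,\nu)+O(K^{-(N+1)/2}).
\end{equation}
The function $Q_0^T$ is the noncentral distribution function $Q_0$ of Theorem \ref{th2}. Each $Q_j^T$ lies in $\mathcal P_j$, has coefficients smooth in $(x,\delta)$, is invariant under orthogonal maps acting on $(\delta,\nu)$, and satisfies
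\begin{equation}\label{parity}
Q_j^T(x,-\delta,\nu)=(-1)^jQ_j^T(x,\delta,\nu).
\end{equation}
The polynomials $Q_j^T(x,0,\cdot)$ are uniquely determined by \eqref{exp} in setting (iii).
\end{lemma}

\begin{proof}
Put $\sigma=K^{-(N+1)/2}$, $\kappa=K^{-1}$ and $B=(x_2+2)^{1/2}$. Take an odd $D\ge\max(2N+5,2r)$. Let $\mathcal J=\{1,\dots,D\}$ in setting (ii), and $\mathcal J=\{2\}\cup\{1,3,5,\dots,D\}$ otherwise. On $\mathbb V$ we use the coordinates $u=v_1$ and $v'=(v_2-I_p,v_3,\dots,v_D)$. We call $(v,\kappa)$ a \emph{base point} if $|u|\le3B$, $v'=0$ and $\kappa=0$.

\smallskip
\emph{Step 1: a smooth function of the power sums.} Define
$$\Phi_0(v)=\max_{|\lambda|\le4B}\ 2\sum_{j=1}^D\frac{(-1)^{j-1}}{j}\langle v_j,\lambda^{\otimes j}\rangle.$$
At a base point the objective is $2\lambda^\top u-|\lambda|^2$. So near the base points the maximizer is unique, interior and nondegenerate, and $\Phi_0$ is smooth. At a base point, the envelope theorem gives
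\begin{equation}\label{grad}
\Phi_0=|u|^2,\qquad \nabla_{v_j}\Phi_0=2(-1)^{j-1}j^{-1}u^{\otimes j}.
\end{equation}

If $\hat\nu$ is computed from the $Z_k$, then for $3\le j\le D$,
$$K^{1-j/2}\hat\nu_j=\sum_k\big\{(V_2-\kappa V_1V_1^\top)^{-1/2}(Z_k-\kappa V_1)\big\}^{\otimes j}=:\Omega_j(V,\kappa).$$
Expanding the tensor power shows that $\Omega_j$ is smooth near the base points, with $\Omega_j(v,0)=(v_2^{-1/2})^{\otimes j}v_j$. Because $c_l\in\mathcal P_{2l}$, the sum in \eqref{T} equals a polynomial $\Psi(V,\kappa)$ in $\kappa$ and the $\Omega_j$, with no constant term. Its linear terms involve only $\kappa$ and the $\Omega_j$ with even $j\ge4$. Hence, at base points, $\Psi=0$ and $\nabla_{v_j}\Psi=0$ for $j\in\mathcal J$.

Put $\Phi=\Phi_0-\Psi$, and let $\nabla$ denote the gradient in $v$. By \eqref{grad} and compactness, there are $c_*,\rho_0>0$ with the following properties on the set where $|u|\le3B$ and $|v'|,|\kappa|\le\rho_0$. First, $|\Phi-|u|^2|\le\min(1,x_1/8)$. Second, wherever $|u|^2\ge x_1/8$, the radial derivative of $\Phi$ in $u$ is positive, and
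\begin{equation}\label{normal}
|\nabla_{v_j}\Phi|\ge2c_*|\nabla\Phi|>0\qquad(j\in\mathcal J).
\end{equation}

Let $\chi:\mathbb V\to[0,1]$ be smooth, supported in $\{|u|<3B,|v'|<\rho_0\}$, and equal to $1$ on $\{|u|\le2B,|v'|\le\rho_0/2\}$. Let $k_0$ be a smooth probability density supported in $[-1,1]$. Define the smooth function
$$\psi_x(v)=\chi(v)\int1\{\Phi(v,\kappa)\le x+\sigma y\}\,k_0(y)\,dy.$$
We claim that
\begin{equation}\label{sand}
\E\psi_{x-C\sigma}(V)-C\sigma\le\P(T\le x)\le\E\psi_{x+C\sigma}(V)+C\sigma.
\end{equation}

We have $\|V_1\|_q=O(1)$ and $\|V'\|_q=O(K^{-1/2})$ for every $q$. So outside an event of probability $O(\sigma)$,
$$\max_k|Z_k|\le K^{-1/4},\qquad |V'|\le K^{-1/4},\qquad |V_1|\le K^{1/4}.$$
The statistic is computed from $Z_k^*=(KM)^{-1/2}Y_k$. In settings (ii) and (iii), $Z_k^*=Z_k$. In setting (i), A2.3 and $K\le m$ give $\max_k|Z_k^*-Z_k|\le CK^{-L}$ outside a further event of probability $O(\sigma)$. The power sums of the $Z_k^*$ are then within $C\sigma$ of $V$.

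Off these events, truncating each logarithm at degree $D$ changes $2\sum_k\log(1+\lambda^\top Z_k^*)$ by at most $CK^{1-(D+1)/4}\le C\sigma$ on $|\lambda|\le4B$. On this ball the sum is also $2\lambda^\top V_1-|\lambda|^2+o(1)$. If $|V_1|\le2B$, concavity places the maximizer in the ball, and so $|T-\Phi(V,\kappa)|\le C\sigma$. If $|V_1|>2B$, the choice $\lambda=BV_1/|V_1|$ gives $\ell_n>x_2+1$, while the correction in \eqref{T} is $o(1)$. Then $T>x$ and $\psi_{x\pm C\sigma}(V)=0$. This proves \eqref{sand}. From now on $x$ ranges over a small neighbourhood of $\mathcal I$.

\smallskip
\emph{Step 2: the directions that matter.} Write $\psi_x(v)=\int\hat\psi(s)e^{\imath\langle s,v\rangle}ds$, and let
$$\Gamma=\{s\in\mathbb V:\ |s_j|\ge c_*|s|\ \text{ for all }j\in\mathcal J\}.$$
The support of $\psi_x$ is bounded, and its derivatives of order $A$ are $O(\sigma^{-A})$. So, for every $A$,
\begin{equation}\label{crude}
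|\hat\psi(s)|\le C_A(1+\sigma|s|)^{-A}.
\end{equation}
We claim that, uniformly in $\sigma$,
\begin{equation}\label{off}
|\hat\psi(s)|\le C_A(1+|s|)^{-A}\qquad(s\notin\Gamma).
\end{equation}

Let $\zeta$ be smooth, equal to $1$ on $(-\infty,x_1/4]$ and to $0$ on $[x_1/2,\infty)$. For large $K$,
$$\psi_x=\chi\zeta(\Phi)+\chi_1H_\sigma(\Phi),\qquad \chi_1=\chi\{1-\zeta(\Phi)\},$$
where $H_\sigma(t)=\int1\{t\le x+\sigma y\}k_0(y)dy\in[0,1]$. The first term has bounded derivatives, so its transform satisfies \eqref{off}.

For the second term, put $e=s/|s|$ and $\mathbf n=\nabla\Phi/|\nabla\Phi|$. If $s\notin\Gamma$, then \eqref{normal} gives $|e\pm\mathbf n|\ge c_*$ on the support of $\chi_1$. There the vector field
$$\mathbf w=\frac{e-\langle e,\mathbf n\rangle\mathbf n}{1-\langle e,\mathbf n\rangle^2}$$
has bounded derivatives of each order, and satisfies $\langle\mathbf w,\nabla\Phi\rangle=0$ and $\langle\mathbf w,s\rangle=|s|$. Integration by parts along $\mathbf w$ does not differentiate $H_\sigma(\Phi)$, and gives
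$$\int\chi_1H_\sigma(\Phi)e^{-\imath\langle s,v\rangle}dv=\frac1{\imath|s|}\int{\rm div}(\chi_1\mathbf w)\,H_\sigma(\Phi)e^{-\imath\langle s,v\rangle}dv.$$
Repeating this $A$ times proves \eqref{off}.

\smallskip
\emph{Step 3: decay of $\varphi$ in these directions.} We claim that, for every $A$,
\begin{equation}\label{on}
\sup\{|\varphi(s)|:\ s\in\Gamma,\ K^{1/8}\le|s|\le\sigma^{-2}\}=O(K^{-A}).
\end{equation}
In settings (i) and (ii), apply Lemma \ref{lem2} with the least $j\in\mathcal J$ such that $|s|\le c_0n^{j/2}$. It exists because $\sigma^{-2}=o(n^{D/2})$. There are three cases.
\begin{itemize}
\item If $j=1$, then $|s|^2K^{1-j}\ge K^{1/4}$.
\item If $j-1\in\mathcal J$, then $|s|^2>c_0^2n^{j-1}$, so $|s|^2K^{1-j}\ge cm^{j-1}\ge cm$.
\item Otherwise we are in setting (i), $j\ge5$ and $j-2\in\mathcal J$. Then $|s|^2K^{1-j}\ge cm^{j-2}/K\ge cm$.
\end{itemize}
Thus $|\varphi(s)|\le\exp\{-c\min(K^{1/4},m)\}$. Since $m/\log K\to\infty$, \eqref{on} follows.

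In setting (iii) we use Lemma 2.2 of Bhattacharya and Ghosh (1978). It implies that a vector of $C^1$ functions of $U$ satisfies Cram\'er's condition if $U$ has a positive density and the functions, together with $1$, are linearly independent. So the vector $(U^{\otimes j})_{j\le D}$ in $\mathbb V$ satisfies Cram\'er's condition, and its covariance is nonsingular. Its characteristic function at $t$ is therefore at most $\exp\{-c\min(1,|t|^2)\}$ in modulus. Take $t=(K^{-j/2}s_j)_j$. Then $|t|\ge c_*K^{-3/8}$, which gives \eqref{on}.

\smallskip
\emph{Step 4: inversion.} Let $\varphi_N=e^{\Lambda_0}\sum_{j\le N}K^{-j/2}\Pi_j$. On $\Gamma$ we have $|e^{\Lambda_0}|\le e^{-c_*^2|s|^2/2}$. Together with \eqref{off}, this gives $|\hat\psi e^{\Lambda_0}|\le C_A(1+|s|)^{-A}$ on all of $\mathbb V$. By Lemma \ref{lem3},
$$\int_{|s|\le K^{1/8}}|\hat\psi||\varphi-\varphi_N|\,ds+\int_{|s|>K^{1/8}}|\hat\psi\varphi_N|\,ds=O(\sigma).$$
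The integral of $|\hat\psi\varphi|$ over $|s|>K^{1/8}$ is also $O(\sigma)$. To see this, use \eqref{off} outside $\Gamma$, use \eqref{on} inside $\Gamma$ up to radius $\sigma^{-2}$, and use \eqref{crude} beyond that radius. Hence
$$\E\psi_x(V)=\int\hat\psi\varphi_N\,ds+O(\sigma).$$

Now $e^{\Lambda_0}$ is the characteristic function of the law under which $u\sim N(\delta,I_p)$ and $v'=0$. Multiplying it by a monomial in $\imath s$ amounts to applying a derivative $\partial_u^{\mathbf a}\partial_{v'}^{\mathbf b}$ to $\psi_x$. We move the derivatives in $u$ onto the standard normal density $\phi$. The contribution of the monomial becomes
$$\int(\partial_{v'}^{\mathbf b}J_{\mathbf a})(x+\sigma y,\delta,0,\kappa)\,k_0(y)\,dy,$$
where
$$J_{\mathbf a}(x,\delta,v',\kappa)=\int_{\{|u|\le2B,\ \Phi(v,\kappa)\le x\}}(-\partial_u)^{\mathbf a}\phi(u-\delta)\,du.$$
By Step 1 and the implicit function theorem, the domain of integration is star-shaped, with a radius that is smooth in the direction and in $(x,v',\kappa)$. So $J_{\mathbf a}$ is smooth. We may drop $\sigma y$ at a cost $O(\sigma)$, and then expand in $\kappa=K^{-1}$. Since $\mathcal P_j\subset\mathcal P_{j+2}$, this and \eqref{sand} give \eqref{exp} with $Q_j^T\in\mathcal P_j$. The leading term is $\int_{|u|^2\le x}\phi(u-\delta)du=Q_0$.

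\smallskip
\emph{Step 5: symmetry and uniqueness.} Replacing $U$ by $OU$, with $O$ orthogonal, changes neither $T$ nor the bounds above. So we may average \eqref{exp} over $O$, which makes the $Q_j^T$ invariant. The map $O=-I_p$ multiplies a monomial of weight $w$ by $(-1)^w$. This gives \eqref{parity}.

The moments $(\nu_3,\dots,\nu_D)$ of regular laws fill a neighbourhood of those of the normal law. Indeed, we can add to $\phi$ a bump function times a polynomial, with any small prescribed moments up to order $D$. A polynomial is determined by its values on an open set, so uniqueness follows by induction on $j$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th2}.}
Apply Lemma \ref{lem4} with $T=\ell_n$, and put $Q_j=Q_j^T$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th1}(b).}
Put $h=m^{-\beta}$ and $Y^\circ=Y_1$. Then $M\to\Sigma$, every moment of $U$ is bounded, and $|\delta|\le C\sqrt Kh\to0$. We follow the proof of Lemma \ref{lem4} with $T=\ell_n$, $N=1$ and the larger smoothing width $\sigma=K^{-1}+Kh^2$, which is at least $h$. Only the bound for large $s\in\Gamma$ needs a change.

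By \eqref{crude}, the frequencies $|s|>K^{1/4}/\sigma$ contribute $O(\sigma)$. The others satisfy $|s|\le K^{1/4}/h=o(\sqrt n)$. For these we use the proof of Lemma \ref{lem2} with $j=1$ and $\eta_m=\eta$. The group size chosen there satisfies
$$(g/m)^{1/2}\ge c\min(1,\sqrt K/|s|)\ge c\min(1,K^{1/4}h).$$
Hence $\|\Delta_{\{1\}}-\gamma\xi_1\|_q=O(K^{-1/2}h)=o(\gamma)$, which is \eqref{single}. No set $S$ with $|S|\ge2$ occurs. So $|\varphi(s)|\le\exp(-cK^{1/4})$ for $s\in\Gamma$ with $K^{1/8}\le|s|\le K^{1/4}/\sigma$.

We obtain $\P(\ell_n\le x)=Q_0+K^{-1/2}Q_1+O(\sigma)$. Here $Q_0=F_p(x)+O(|\delta|^2)$, and $Q_1=O(|\delta|)$ by \eqref{parity}. The result follows. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th3}.}
Let $T$ be as in \eqref{T}, in setting (i) or (ii). For odd $j$, every monomial of $Q_j^T$ contains a moment of odd order. So Lemma \ref{lem1} and \eqref{parity} give $Q_j^T=O(|\delta|m^{-1/2})$. For even $j$, \eqref{parity} gives $Q_j^T(x,\delta,\nu)=Q_j^T(x,0,\nu)+O(|\delta|^2)$. The Poisson mixture formula for the noncentral law gives $Q_0=F_p(x)-xf_p(x)|\delta|^2/p+O(|\delta|^4)$. Taking $N=2A-1$ for an integer $A\ge2$, we get
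\begin{align}
\P(T\le x)={}&F_p(x)-\frac{xf_p(x)}p|\delta|^2+\sum_{l=1}^{A-1}K^{-l}Q_{2l}^T(x,0,\nu)\notag\\
&+O\big(K^{-A}+|\delta|^4+|\delta|^2K^{-1}+|\delta|n^{-1/2}\big).\label{even}
\end{align}

Now let $T=\ell_n$. Setting (iii) with the normal law gives
$$G_K(x)=F_p(x)+\sum_{l=1}^{A-1}K^{-l}Q_{2l}(x,0,\nu^0)+O(K^{-A}).$$
Every monomial of $Q_{2l}$ has an even number of factors of odd order. So Lemma \ref{lem1} gives $Q_{2l}(x,0,\nu)-Q_{2l}(x,0,\nu^0)=O(m^{-1})$. By \eqref{bart} and uniqueness, $Q_2(x,0,\nu)=-a(\nu)xf_p(x)$. Subtracting the two expansions, we find
\begin{align*}
\P(\ell_n\le x)={}&G_K(x)-xf_p(x)\Big\{\frac{|\delta|^2}p+\frac{a(\nu)-a(\nu^0)}K\Big\}\\
&+O\big((nK)^{-1}+K^{-A}+|\delta|^4+|\delta|^2K^{-1}+|\delta|n^{-1/2}\big),
\end{align*}
with $a(\nu)-a(\nu^0)=O(m^{-1})$.

For (a), use $|\delta|^2=(K/m)\{b^\top\Sigma^{-1}b+o(1)\}$ and the expansion of $G_K$. For (b), under A3.1 we have $b_m=O(m^{-1})$, so $|\delta|=O(K^{1/2}m^{-3/2})=O(n^{-1/2})$. Under A3.2, $\delta=0$. For (c), take $Y^\circ=Y_1$, so that $\delta=0$. The third and fourth cumulants of $U$ are $m^{-1/2}$ and $m^{-1}$ times those of $\Sigma^{-1/2}(X_1-\theta)$. Hence $a(\nu)-a(\nu^0)=\{a_F-a(\nu^0)\}/m$. \qed

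\medskip
\noindent{\bf Proof of Theorem \ref{th4}.}
Let $x_\alpha$ be interior to $\mathcal I$. Put $T_1=\ell_n$, and define
\begin{equation}\label{recur}
c_l(\nu)=-\frac{Q_{2l}^{T_l}(x_\alpha,0,\nu)}{f_p(x_\alpha)},\qquad T_{l+1}=T_l-K^{-l}c_l(\hat\nu).
\end{equation}
By Lemma \ref{lem4}, $c_l$ is invariant and lies in $\mathcal P_{2l}$. So the lemma applies to $T_{l+1}$, and the recursion continues. Also $c_1=x_\alpha a$. We claim that
\begin{equation}\label{vanish}
Q_{2i}^{T_l}(x_\alpha,0,\cdot)=0\qquad(1\le i<l).
\end{equation}

There is nothing to prove for $l=1$. Suppose that \eqref{vanish} holds for $l$, and work in setting (iii). The moment bounds give $|c_l(\hat\nu)-c_l(\nu)|\le K^{-1/4}$ outside an event of probability $o(K^{-l})$. Up to this error, $\P(T_{l+1}\le x_\alpha)$ lies between the two values
$$\P\big(T_l\le x_\alpha+K^{-l}\{c_l(\nu)\pm K^{-1/4}\}\big).$$
By \eqref{exp}, \eqref{parity} and \eqref{vanish}, both values equal
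$$1-\alpha+K^{-l}\big\{f_p(x_\alpha)c_l(\nu)+Q_{2l}^{T_l}(x_\alpha,0,\nu)\big\}+o(K^{-l})=1-\alpha+o(K^{-l}).$$
This holds for every regular law. By uniqueness, \eqref{vanish} holds for $l+1$.

Next, insert the representations \eqref{rep} of the parts into \eqref{extra}. The new linear kernel is $\sum_lw_l\eta_{m/2^l}$, which tends to $\eta$. The new kernel indexed by $I$ is a sum of at most $r$ old kernels, multiplied by the bounded factors $w_l2^{l(|I|-1)}$. Starting from order $L+1$ gives A2.3 for $L$. The new constant $b_m^{[r]}$ satisfies
$$\frac{b_m^{[r]}}m=\sum_lw_l\frac{b_{m/2^l}}{m/2^l}=O(m^{-r}),$$
by the choice of the weights. So Assumption \ref{as2} holds with $b=0$, and $|\delta|=O(\sqrt n\,m^{-r})$.

Since $K\le m$ and $r\ge2$, both $|\delta|^2$ and $|\delta|n^{-1/2}$ are $O(K^{-r})$. Now apply \eqref{even} with $T=T_r$, $A=r$ and $x=x_\alpha$, and use \eqref{vanish}. \qed

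\medskip
\noindent{\bf Proof of Theorem \ref{th5}.}
Let $S_k$ be the sum of block $k$. Then $Z_k=S_k/\sqrt n$. Put $u=V_1$ and $w=\sqrt K(V_2-1)$.

(a) Sufficiency is Theorem \ref{th2} with $N=1$ and $\delta=0$. For necessity, pass to a subsequence on which $m\le C_0\log K$. Choose $y_0\in(0,1)$ with $\pi^2C_0y_0^2\le1$. Let $\zeta\ge0$ be smooth, not identically zero, and supported in $(y_0/2,y_0)$. Put $t=\pi\sqrt n$ and
$$E_n=\E\,\zeta(\sqrt{\ell_n})\,e^{\imath t\sqrt{\ell_n}},$$
where the integrand is $0$ if $\ell_n=\infty$. If the stated bound held on $[y_0^2/4,y_0^2]$, integration by parts would give
\begin{equation}\label{upper}
|E_n|=O(t^{-1}+tK^{-1})=O(\sqrt{m/K}).
\end{equation}

By symmetry $\E Z_1^3=0$, so $\|V_3\|_q+\|V_4\|_q=O(K^{-1})$. Outside an event of probability $O(K^{-1})$, we therefore have
$$\max_k|Z_k|\le K^{-1/4},\qquad |w|\le K^{1/20},\qquad |V_3|+V_4\le K^{-9/10}.$$
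Expanding \eqref{dual} then gives $\ell_n=u^2/V_2+O(K^{-9/10})$ if $|u|\le2$, and $\ell_n>1$ otherwise. So, wherever $\zeta(\sqrt{\ell_n})$ or $\zeta(|u|)$ is nonzero,
$$\sqrt{\ell_n}=|u|-\frac{|u|w}{2\sqrt K}+O(K^{-9/10}).$$
The integer $\sqrt n\,u$ has the parity of $n$, so $e^{\imath t|u|}=(-1)^n$. Hence
$$(-1)^nE_n=\E\,\zeta(|u|)\,e^{-\imath\pi\sqrt m\,|u|w/2}+O(K^{-1/3}).$$

The pair $(u,w)$ is a normalized sum of $K$ independent centred vectors with bounded moments and covariance ${\rm diag}(1,2-2/m)$. The third derivatives of the integrand are at most $Cm^{3/2}(1+|w|)^3$. Lindeberg's replacement argument lets us substitute a normal pair, with error $O(m^{3/2}K^{-1/2})$. Integrating out $w$ gives
$$(-1)^nE_n=\int\zeta(|y|)\,e^{-\pi^2(m-1)y^2/4}\phi(y)\,dy+O(K^{-1/3}).$$
By the choice of $y_0$, the integral is at least $cK^{-1/4}$. This contradicts \eqref{upper}.

(b) We have $\ell_n^{\rm quad}=(\sum_kS_k)^2/\sum_kS_k^2$, a ratio of integers with denominator $nV_2$. If it exceeds $1$, it is at least $1+1/(nV_2)$. So the event in (b) implies $V_2>2$, which has probability $O(K^{-A})$ for every $A$. \qed

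\end{document}
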